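\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\usepackage[margin=1in]{geometry}
\setlist[enumerate]{label=(\roman*),leftmargin=*}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\bx}{\mathbf x}
\newcommand{\bg}{\mathbf g}
\newcommand{\bz}{\mathbf z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\Lg}{\mathbf L_{\bg}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Positivstellens\"atze of logarithmic size for general semialgebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial $f$ that is positive on $S=\{x\in[-1,1]^n:g_1(x)\ge0,\dots,g_m(x)\ge0\}$ can be built from the $g_j$, the $1\pm x_i$ and nonnegative constants by additions and multiplications. Effective versions of this Positivstellensatz bound the degree of the certificate. In the worst case the degree grows like a power of the condition number $\kappa$ of $f$, and doubly exponentially in $n$. We show that the number of additions and multiplications can be made exponentially smaller. For fixed constraints and fixed degree, $O(\log\kappa)$ operations suffice. This order is optimal, and the {\L}ojasiewicz exponent enters only as a factor. For integer data of degree $d$ and bit size $\tau$, $(md)^{O(n^2)}\tau^{O(1)}$ operations suffice, with no regularity assumption, and $d^{n-2}(\tau-1)$ can be necessary. Thus positivity and infeasibility on a box always have certificates of singly exponential size, and of polynomial size in fixed dimension, that use neither sums of squares nor denominators. The proof lifts each variable to approximate binary digits and runs the critical point method inside the certificate.
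\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bg=[g_1,\dots,g_m]$, $m\ge1$, be an array of nonzero polynomials in $\R[\bx]=\R[x_1,\dots,x_n]$, and let $p_{\min}$ be the minimum of a polynomial $p$ over
\[
S_\bg:=\{x\in[-1,1]^n:\ g_j(x)\ge0,\ j=1,\dots,m\}.
\]
Every compact basic semialgebraic set has this form after scaling. A lower bound $\lambda<p_{\min}$ is certified by an identity that makes the sign of $f=p-\lambda$ on $S_\bg$ evident. For an array $\mathbf h$, write $\cR(\mathbf h)$ for the nonnegative linear combinations of products of entries of $\mathbf h$. Write $\cT(\mathbf h)_r$ for the combinations of products of distinct entries with sum-of-squares (SOS) coefficients, in which every term has degree at most $r$. We rely on the following known results.

\begin{theorem}\label{thm:known}
\leavevmode
\begin{enumerate}
\item \underline{Extended-Handelman Positivstellensatz} \cite{Han,Kri}, \cite[Prop.~3.5]{KVZ}: If $f>0$ on $S_\bg$, then $f\in\cR(1\pm\bx,\bg)$.
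\item \underline{Krivine--Stengle Positivstellensatz} \cite{Kri}: If $\bg$ generates the algebra $\R[\bx]$ and $f>0$ on the set $\{x\in\R^n:0\le g_j(x)\le1\text{ for all }j\}$, then $f\in\cR(\bg,1-\bg)$.
\item \underline{Stengle's Positivstellensatz} \cite{Kri,Ste,LPR}: Let $\mathbb K$ be $\Q$ or $\R$, and let $p_i\in\mathbb K[\bx]$. If the system $p_i\ge0$ $(i\in I)$, $p_i>0$ $(i\in J)$ has no real solution, then $\sigma+\prod_{i\in J}p_i^{2a_i}=0$ for some integers $a_i\ge0$ and some sum $\sigma$ of terms $c\,q^2\prod_ip_i^{\alpha_i}$ with $0\le c\in\mathbb K$, $q\in\mathbb K[\bx]$ and $\alpha_i\in\{0,1\}$. The degrees of the terms are bounded in terms of $n$ and the number and degrees of the $p_i$.
\end{enumerate}
\end{theorem}

Effective versions of such theorems are usually stated through the condition number
\[
\kappa(f):=\max_{[-1,1]^n}|f|\Big/\min_{S_\bg}f
\]
and the {\L}ojasiewicz exponent $\Lg$ of the constraints (see Section~\ref{sec:margin}). Heijmans-Kuryatnikova, Vera and Zuluaga~\cite{HVZ} proved the degree bound $O(\kappa^{2\Lg})$ for (i) and (ii). They add one variable per constraint, certify a lifted polynomial on a hypercube, and project by substitution. For the SOS certificates of Putinar and Schm\"udgen, the optimal worst-case degrees have since been found~\cite{B+,ZG}; see Table~\ref{tab}. All these degrees are at least a power of $\kappa$, and for integer data $\kappa$ can be doubly exponential in $n$. Certificates of type (iii) have degree independent of $\kappa$. They need squares and a denominator, however, and the bound of Lombardi, Perrucci and Roy~\cite{LPR} for them is a tower of five exponentials.

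\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
\textbf{Positivstellensatz}&\textbf{SOS}&\textbf{Denominator}&\textbf{Worst-case bound}&\textbf{Reference}\\
\midrule
Putinar&yes&no&degree $\Theta(\kappa^{1/2}\log^2\kappa)$&\cite{B+,ZG}\\
Schm\"udgen&yes&no&degree $\Theta(\kappa^{1/2}\log\kappa)$&\cite{B+}\\
Stengle&yes&yes&degree 5-fold exponential&\cite{LPR}\\
Ext.-Handelman, Krivine--Stengle&no&no&degree $O(\kappa^{2\Lg})$&\cite{HVZ}\\
\midrule
Ext.-Handelman, Krivine--Stengle&no&no&size $O(\Lg\log\kappa)$&Corollary~\ref{cor:main}\\
Ext.-Handelman&no&no&size $(md)^{O(n^2)}\tau^{O(1)}$&Corollary~\ref{cor:main}\\
\bottomrule
\end{tabular}
\caption{Bounds for certificates of $f>0$ on $S_\bg$. In the bounds involving $\kappa$, the constraints and $\deg f$ are fixed. The last row is for integer data of degree $d$ and bit size $\tau$.}\label{tab}
\end{table}

A certificate of high degree need not be long. In~\cite{HVZ} the lifting is done once. If it is repeated, each new variable can stand for the sum or the product of two quantities already known to be nonnegative, and $N$ liftings can reach degree exponential in $N$. Formally, a \emph{derivation} of length $N$ from a set of generators is a sequence of polynomials $h_1,\dots,h_N$ in which each term is a generator, a nonnegative real constant, or the sum or product of two earlier terms. Let $\size_\bg(f)$ be the least length of a derivation from $1\pm\bx,\bg$ that ends with $f$. Theorem~\ref{thm:known}(i) says that this number is finite when $f>0$ on $S_\bg$. We ask how large it is.

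Measures of this kind are familiar in complexity theory. Fomin, Grigoriev and Koshevoy~\cite{FGK} study subtraction-free circuits and prove an exponential lower bound for a polynomial with a small ordinary circuit. Grigoriev and Vorobjov~\cite{GV} prove lower bounds for a dynamic form of the Positivstellensatz. The cone proof system of Alekseev, Grigoriev, Hirsch and Tzameret~\cite{AGHT} writes certificates as circuits in which arbitrary squares are allowed. Our concern is with upper bounds that hold for every instance.

\subsection*{Contributions}

Let $\|\cdot\|_1$ be the $\ell_1$ norm of the coefficient vector. For $f\ne0$ define the \emph{margin}
\[
\delta(f,\bg):=\min_{x\in[-1,1]^n}\max\Bigl\{\frac{f(x)}{\|f\|_1},-\frac{g_1(x)}{\|g_1\|_1},\dots,-\frac{g_m(x)}{\|g_m\|_1}\Bigr\}\le1 .
\]
It is positive exactly when $f>0$ on $S_\bg$. This includes the case where $S_\bg$ is empty and $f=-1$. Logarithms are to base $2$.

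\begin{theorem}\label{thm:main}
Let $f,g_1,\dots,g_m$ have degree at most $d$, where $d\ge2$, and let $\delta=\delta(f,\bg)>0$. Then
\begin{enumerate}
\item $\size_\bg(f)\le C(n,m,d)\,\log(2/\delta)$, where $C(n,m,d)$ depends only on $n,m,d$;
\item $\size_\bg(f)\le (md)^{cn^2}\log^{c}(2/\delta)$, where $c$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $f$ and $\bg$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item If $S_\bg\neq\emptyset$, then $\size_\bg(f)\le C(n,m,d)\,\Lg\log\kappa(f)+O_{\bg,d}(1)$. The same bound holds for derivations from $\bg,1-\bg$, provided that $\bg$ generates $\R[\bx]$ and the set in Theorem~\ref{thm:known}(ii) equals $S_\bg$ and lies in $(-1,1)^n$.
\item If all coefficients are integers of absolute value at most $2^\tau$, $\tau\ge1$, then $\size_\bg(f)\le(md)^{O(n^2)}\tau^{O(1)}$.
\end{enumerate}
\end{corollary}

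Proposition~\ref{prop:lower} shows that the order $\log\kappa$ is necessary on every set with an interior point. It also shows that the factor $\Lg$ and an exponential dependence on $n$ are necessary in the worst case.

Part (i) of Theorem~\ref{thm:main} combines the lifting of~\cite{HVZ} with a way of removing the squares and the denominator from a Stengle identity at logarithmic cost. Its constant inherits the degree bound of Theorem~\ref{thm:known}(iii), so part (ii) needs a different argument. The critical point method~\cite{BPR} reduces positivity to singly exponentially many evaluations. But its proof starts by choosing a minimizer, and a certificate cannot do that. We replace this choice by a bisection search in one variable at a time, and we encode the search in the certificate.

\subsection*{Outline}
Section~\ref{sec:prelim} develops the algebra of derivations and bounds the margin. Section~\ref{sec:log} proves Theorem~\ref{thm:main}(i), and Sections~\ref{sec:digits}--\ref{sec:project} prove Theorem~\ref{thm:main}(ii). The lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:final} discusses what remains open.

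\section{Preliminaries}\label{sec:prelim}

To \emph{derive $p\ge q$} means to append terms to a derivation until $p-q$ appears. To derive $|p|\le a$ means to derive both $a+p$ and $a-p$. The \emph{cost} is the number of terms appended. Terms are polynomials, so rewriting one by a polynomial identity costs nothing. Substituting polynomials for the variables turns a derivation into a derivation from the substituted generators.

\subsection{Algebra of derivations}

The first lemma is the usual coefficient estimate (compare~\cite[Lem.~2]{HVZ}) with its cost recorded.

\begin{lemma}\label{lem:bounds}
\leavevmode
\begin{enumerate}
\item From $|p|\le a$ and $|q|\le b$ one derives $|p+q|\le a+b$, $|pq|\le ab$ and $|cp|\le|c|a$, for $c\in\R$, at cost $O(1)$.
\item Let $P$ have degree at most $d$. Suppose that $|p_i|\le1$, $|q_i|\le1$ and $|p_i-q_i|\le h$ are derived for all $i$. At a cost polynomial in $d$ and in the number of monomials of $P$, one derives
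\[
|P(p)|\le\|P\|_1,\quad |P(q)-P(p)|\le d\|P\|_1h,\quad |P(q)-P(p)-\nabla P(p)\cdot(q-p)|\le d^2\|P\|_1h^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For the product use $2(ab\pm pq)=(a+p)(b\pm q)+(a-p)(b\mp q)$. The rest of (i) is immediate. For (ii), treat each monomial separately and apply (i). In the last two estimates, first expand the difference as a telescoping sum, once and twice respectively.
\end{proof}

A denominator can be removed at a cost logarithmic in its range.

\begin{lemma}\label{lem:div}
Let $a,\zeta\in(0,1]$. From $a\le\sigma\le1$, $|p|\le1$ and $\sigma p\ge0$ one derives $p\ge-\zeta$ at cost $O(\log(2/(a\zeta)))$.
\end{lemma}

\begin{proof}
Put $v=1-\sigma$, so that $0\le v\le1-a$ is derived. We have
\[
p=\sigma p\prod_{i<t}(1+v^{2^i})+v^{2^t}p .
\]
Repeated squaring derives the first summand, and also $|v^{2^t}p|\le(1-a)^{2^t}$, at cost $O(t+1)$. This bound is at most $\zeta$ once $2^t\ge1/(a\zeta)$.
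\end{proof}

The next lemma removes an assumption of the form $\eta\le0$.

\begin{lemma}\label{lem:deduct}
Let $B\ge2$. Suppose that $0\le\eta\le B$ is derived, and that $|g|\le B$ is derived for every generator $g$. Let $Q$ have a derivation of length $N$, with constants at most $B$, that uses $-\eta$ as an additional generator. Then $Q+K\eta$ can be derived without it at cost $O(N)$, for a constant $0\le K\le B^{2^{O(N)}}$.
\end{lemma}

\begin{proof}
Write each term as $A-\eta R$, where $A$ and $R$ are derived without $-\eta$. This costs $O(1)$ per term, because
\[
(A-\eta R)(A'-\eta R')=(AA'+\eta^2RR')-\eta(AR'+A'R).
\]
So $Q=A-\eta R$. Applying Lemma~\ref{lem:bounds}(i) along the derivation of $R$ gives $R\le K$, since the largest bound is at most squared at each step. Finally, $Q+K\eta=A+\eta(K-R)$.
\end{proof}

\subsection{Squares and signs}

A square such as $x^2$ does not lie in $\cR(1\pm x)$. To approximate it we use the Newton--Schulz iteration for the sign function~\cite[Ch.~5]{Hig}:
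\[
s_0(r)=r,\qquad s_{t+1}(r)=\tfrac12\bigl(3s_t(r)-s_t(r)^3\bigr).
\]
The resulting logarithmic cost is analogous to that of the polyhedral approximation of the disk by Ben-Tal and Nemirovski~\cite{BTN}.

\begin{lemma}\label{lem:square}
Suppose that $|r|\le1$ is derived, and write $s_t=s_t(r)$.
\begin{enumerate}
\item For $0<\zeta\le1$ one derives $r^2\ge-\zeta$ at cost $O(\log(2/\zeta))$.
\item For $t\ge1$ one derives $|s_t|\le1$, $\ s_tr\ge-2^{-t}$ and $r^2(1-s_t^2)\le2^{2-t}$ at cost $O(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity $1\pm s_{t+1}=\frac12(1\pm s_t)^2(2\mp s_t)$ derives $|s_t|\le1$ by induction. Hence $0\le\nu_t\le2$ is derived for $\nu_t:=1-s_t^2$. Put $\pi_t=\prod_{i<t}(1+\nu_i/2)$. Then $s_t=r\pi_t$, and $1\le\pi_t\le2^t$ is derived.

Let $J_t=2^{1-t}\pi_t^2-\nu_t$. Since $\nu_{t+1}=\nu_t^2(3+\nu_t)/4$, we have
\[
J_0=2-\nu_0,\qquad J_{t+1}=\tfrac12(1+\nu_t/2)^2J_t+\tfrac18\nu_t\,(1+4s_t^2-s_t^4).
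\]
The fixed polynomial $1+4s^2-s^4$ is positive on $[-1,1]$, so it lies in $\cR(1\pm s)$. Therefore $J_t$ is derived at cost $O(t)$. So is
\[
\pi_t^2(r^2+2^{1-t})=1+J_t .
\]
Apply Lemma~\ref{lem:div} with $\sigma=4^{-t}\pi_t^2$, $p=(r^2+2^{1-t})/3$ and error $2^{-t}$. This gives $r^2\ge-5\cdot2^{-t}$ at cost $O(t)$, which proves (i). Part (ii) follows from (i) and the identities
\begin{align*}
s_tr+2^{-t}&=(r^2+4^{-t})\pi_t+4^{-t}(2^t-\pi_t),\\
2^{2-t}-r^2\nu_t&=(r^2+4^{-t})J_t+(2^{1-t}+4^{-t})\nu_t+2^{1-t}(1-4^{-t}\pi_t^2).\qedhere
\end{align*}
\end{proof}

\subsection{Bounds on the margin}\label{sec:margin}

For nonempty $S_\bg$, the {\L}ojasiewicz inequality gives $\Lg\ge1$ and $c_\bg>0$ such that
\[
\operatorname{dist}(x,S_\bg)^{\Lg}\le c_\bg\max\{0,-g_1(x),\dots,-g_m(x)\}\qquad\text{for }x\in[-1,1]^n .
\]
For integer data we use a theorem of Jeronimo, Perrucci and Tsigaridas~\cite{JPT}. Let a basic closed set in $\R^k$, $k\ge2$, be defined by $l$ integer polynomials with degrees at most an even number $e$ and coefficients at most $H$ in absolute value. If the minimum of another such polynomial on a compact connected component is nonzero, then its absolute value is at least $(2^{4-k/2}\max\{H,2k+2l\}e^k)^{-k2^ke^k}$.

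\begin{lemma}\label{lem:margin}
In the setting of Corollary~\ref{cor:main}(i), $\log(2/\delta)\le\Lg\log\kappa(f)+O_{\bg,d}(1)$. In the setting of Corollary~\ref{cor:main}(ii), $\log(2/\delta)\le(\tau+\log m)\,d^{O(n)}$.
\end{lemma}

\begin{proof}
For the first bound, scale $f$ so that $\|f\|_1=1$. By equivalence of norms, $f_{\min}:=\min_{S_\bg}f\ge c_{n,d}/\kappa(f)$ for some $c_{n,d}>0$. If $f(x)<f_{\min}/2$, then $\operatorname{dist}(x,S_\bg)\ge f_{\min}/(2d)$. In that case $-g_j(x)\ge(f_{\min}/2d)^{\Lg}/c_\bg$ for some $j$.

For the second bound, all coefficient norms are at most $H=2^\tau(d+1)^n$. Apply the quoted theorem to the minimum of $t$ on the compact connected set given by $|x_i|\le1$, $t\le H$, $t\ge f(x)$ and $t\ge-g_j(x)$. This minimum is positive and at most $H\delta$.
\end{proof}

Corollary~\ref{cor:main} follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:margin}. For the Krivine--Stengle version, first derive $1\pm\bx$ from $\bg,1-\bg$ by Theorem~\ref{thm:known}(ii), at cost $O_\bg(1)$.

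\section{Short Positivstellens\"atze}\label{sec:main}

In proving Theorem~\ref{thm:main} we may assume that $\|f\|_1=\|g_j\|_1=1$.

\subsection{Certificates of logarithmic size}\label{sec:log}

We start with the hypercube. The control of the coefficients in the first paragraph of the proof is the argument of Zhao and Gan~\cite[Lem.~4.1]{ZG}.

\begin{proposition}\label{prop:cube}
Let $F\in\R[y_1,\dots,y_k]$ have degree at most $D$, with $\|F\|_1\le1$ and $F\ge\varepsilon>0$ on $[-1,1]^k$. Then $F$ can be derived from $1\pm y$ at cost $O_{k,D}(\log(2/\varepsilon))$.
\end{proposition}

\begin{proof}
Constants here depend only on $k$ and $D$. Theorem~\ref{thm:known}(iii) gives $r$ such that each such $F$ satisfies $\sigma F=1+\sigma'$ with $\sigma,\sigma'\in\cT(1\pm y)_r$. Let $\beta(F)$ be the infimum of the sum of the traces of the Gram matrices, over all such identities with $\sigma,\sigma'\in\cT(1\pm y)_{r+D}$. For $F'$ close to $F$,
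\[
2\sigma F'=1+2\sigma'+\bigl(1+2\sigma(F'-F)\bigr).
\]
The last bracket is a convex combination of the polynomials $1\pm y^\alpha$ with $|\alpha|\le r+D$. These lie in $\cT(1\pm y)_{r+D}$ by the identity in the proof of Lemma~\ref{lem:bounds}. So $\beta$ is locally bounded, and its supremum over the compact set of $F$ allowed for a given $\varepsilon$ is finite. This supremum is monotone in $\varepsilon$, and it is semialgebraic by quantifier elimination. Hence it is at most $(2/\varepsilon)^{O(1)}$.

Diagonalize the Gram matrices. Each of $\sigma,\sigma'$ becomes a sum of $O(1)$ terms $c_iq_i^2b_i$, where $\|q_i\|_1\le1$, $b_i$ is a product of distinct factors $(1\pm y_l)/2$, $c_i\ge0$ and $\sum_ic_i\le B=(2/\varepsilon)^{O(1)}$. We have
\[
q_i^2b_i+\zeta=(q_i^2+\zeta)b_i+\zeta(1-b_i).
\]
So Lemma~\ref{lem:square}(i) with $\zeta=1/(4B)$ derives $\sigma\ge-\frac14$ and $\sigma'\ge-\frac14$. Put $\hat\sigma=\sigma+\frac12$ and $\gamma=1/(4B+4)$. We derive $\frac14\le\hat\sigma\le B+1$, and then
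\[
\hat\sigma\,(F-\gamma)=(\sigma'+\tfrac14)+\tfrac12(1+F)+(\tfrac14-\gamma\hat\sigma).
\]
Lemma~\ref{lem:div}, applied to $\hat\sigma/(B+1)$ and $(F-\gamma)/2$ with error $\gamma/2$, derives $F$. The total cost is $O(\log(2B))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We use the lifting of~\cite[Thm.~2]{HVZ}, in the form
\[
F(\bx,\mathbf u)=f(\bx)+2\delta^{-2}\sum_{j=1}^m\Bigl(\frac{1+u_j}2-g_j(\bx)\Bigr)^2 .
\]
At each point of $[-1,1]^{n+m}$, either $f\ge\delta$, or some $g_j\le-\delta$ and then $F\ge1$. Thus $F\ge\delta$ there, and $\|F\|_1\le1+8m\delta^{-2}$. Apply Proposition~\ref{prop:cube} to $F/\|F\|_1$ and substitute $u_j=2g_j-1$. Then $F$ becomes $f$. The generators $1\pm u_j$ become $2g_j$ and $2(1-g_j)$, and the latter is derived by Lemma~\ref{lem:bounds}.
\end{proof}

Since the constant does not depend on the coefficients, substitution turns this result into a rule of inference.

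\begin{corollary}\label{cor:rule}
Let $0<\gamma\le1$ and $1\le a_i\le4$. Let $F,H_1,\dots,H_l$ be polynomials in $k$ variables with coefficient norms at most $1/\gamma$, where $k$, $l$ and the degrees are $O(1)$. Suppose that $F\ge\gamma$ at each point of $\prod_i[-a_i,a_i]$ where all $H_j\ge-\gamma$. Then from $|p_i|\le a_i$ and $H_j(p)\ge0$ one derives $F(p)\ge0$ at cost $O(\log(2/\gamma))$.
\end{corollary}

\begin{proof}
After the box is rescaled, the margin is at least a constant times $\gamma^2$.
\end{proof}

\subsection{Lifting to binary digits}\label{sec:digits}

A continuous function cannot switch from $0$ to $1$ while staying close to these two values. We therefore use two systems of approximate digits, together with weights that suppress each system where it is unreliable. For $2b$ variables $z=(z_j^+,z_j^-)_{0\le j<b}$ define
\[
Y(z):=\sum_{j=0}^{b-1}2^{-j-1}a_0a_1\cdots a_j,\qquad a_j:=z_j^++z_j^--1 .
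\]
From $0\le z_j^\pm\le1$ one derives $|a_j|\le1$ and $|Y(z)|\le1$.

\begin{proposition}\label{prop:digits}
Let $b\ge10$ and $t\ge0$ be integers, and let $x$ be a single variable. There are polynomials $\omega^0,\omega^1\in\R[x]$ with $\omega^0+\omega^1=1$, and arrays $z^0,z^1\in\R[x]^{2b}$, with the following property. At cost $(b+t)^{O(1)}$ one derives from $1\pm x$, for $\theta\in\{0,1\}$ and every entry $w$ of $z^\theta$,
\[
\omega^\theta\ge0,\qquad 0\le w\le1,\qquad \omega^\theta w(1-w)\le2^{-2^t},\qquad |x-Y(z^\theta)|\le(4b+2)2^{-b}.
\]
\end{proposition}

\begin{proof}
Put $\gamma=2^{-10b}$. Each numerical implication below involves a bounded number of quantities. Its conclusion still holds with slack $\gamma^3$ when its hypotheses are relaxed by $\gamma^3$. So Corollary~\ref{cor:rule} turns it into a derivation of cost $O(b)$.

Call $s$ an \emph{approximate sign} of $r$ if $|s|\le1$ and $\pm r\le sr+\gamma$ are derived. Numerically, this says that $|r|\,|s-\sgn r|\le\gamma$. Let $|r|\le4$ be derived, and let $s=s_i(r/4)$ with $i\ge t_0:=30b+6$. Lemma~\ref{lem:square}(ii) gives $sr\ge-\gamma^3$ and $r^2\le(sr)^2+\gamma^3$. Hence $s$ is an approximate sign of $r$.

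\emph{Folding.} Let $T(u)=2|u|-1$. Put $u_0=x$ and $u_{j+1}=2\alpha_ju_j-1$ for $0\le j\le b$, where $\alpha_j=s_{t_0}(u_j/4)$. Numerically, $|u_{j+1}-T(u_j)|\le2\gamma$. We derive successively $|u_j|\le1+4^j\gamma\le2$. For any given constant $c\in[-1,1]$ we also derive
\[
(u_{j+1}-T(c))^2\le4(u_j-c)^2+30\gamma .
\]
For $j<b$ and $c=\pm\theta2^{j-b-1}$, the $(b+1-j)$-th iterate of $T$ sends $c$ to $1-\theta$. Combining the last inequality along this orbit gives
\begin{equation}\label{eq:orbit}
(u_{b+1}-1+\theta)^2\le4^{b+1-j}(u_j-c)^2+10\cdot4^{b+1}\gamma .
\end{equation}

\emph{Digits and weights.} Write $\langle r\rangle=\frac12(1+s_{t_0+t}(r/4))$, and set
\[
(z^\theta)_j^\pm=\langle u_j\mp\theta2^{j-b-1}\rangle,\qquad \omega^1=\langle u_{b+1}-\tfrac12\rangle,\qquad\omega^0=1-\omega^1 .
\]
The first two claims follow from Lemma~\ref{lem:square}(ii).

For the third, let $w=\langle u_j-c\rangle$ be an entry of $z^\theta$, and first take $t=0$. If $|u_{b+1}-1+\theta|\le\frac14$, then $\omega^\theta\le2\gamma$. Otherwise \eqref{eq:orbit} gives $|u_j-c|\ge2^{-b-4}$, and so $w(1-w)\le2^{b+3}\gamma$. We therefore derive $\Omega_0\le\frac12$, where $\Omega_t:=27\omega^\theta w(1-w)$. Increasing $t$ by one replaces each factor $v\in\{\omega^\theta,w,1-w\}$ by $3v^2-2v^3$, and $0\le3v^2-2v^3\le3v^2$ is derived. So $\Omega_{t+1}\le\Omega_t^2$ is derived at cost $O(1)$. This gives $\Omega_t\le2^{-2^t}$.

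\emph{Accuracy.} Let $\varrho_j=u_j-a_j(1+u_{j+1})/2=u_j(1-a_j\alpha_j)$, with $a_j$ evaluated at $z^\theta$. If $|u_j|\le2^{j-b}$, then $|\varrho_j|\le2^{j-b+1}$. Otherwise $a_j$ and $\alpha_j$ are both within $2^{b+1}\gamma$ of $\sgn u_j$. So we derive $|\varrho_j|\le2^{j-b+2}$. The last claim follows from Lemma~\ref{lem:bounds} and the identity
\[
x-Y(z^\theta)=2^{-b}a_0\cdots a_{b-1}u_b+\sum_{j<b}2^{-j}a_0\cdots a_{j-1}\varrho_j .\qedhere
\]
\end{proof}

\subsection{Exact reasoning with bits}\label{sec:bits}

In this subsection and the next we work with new variables $\bz$, and the generators include $z_i$, $1-z_i$ and $-z_i(1-z_i)$. We show that derivations can then perform rational arithmetic and reason about the results. Binary arithmetic inside algebraic proofs is a standard device; it is used in~\cite{AGHT} to treat squares on Boolean inputs.

A polynomial $w$ is a \emph{bit} if $w$, $1-w$ and $-w(1-w)$ are derived. The \emph{minterms} of bits $w_1,\dots,w_k$ are the $2^k$ products that contain one of $w_i,1-w_i$ for each $i$. They sum to $1$. We represent a Boolean function of boundedly many bits by the sum of its true minterms. This sum is again a bit, at cost $O(1)$, because the product of two distinct minterms has a factor $w_i(1-w_i)$.

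A \emph{numeral} is a polynomial written as
\[
P=\frac1q\sum_j\pm2^{k_j}w_j,
\]
where the $w_j$ are bits, $q\ge1$ and $k_j\ge0$ are integers, and each pair of a sign and an exponent occurs at most twice. Its \emph{weight} is $W=\sum_j2^{k_j}$, and its \emph{length} is $\log(2+q+W)$. The bound $|P|\le W$ is derived by Lemma~\ref{lem:bounds}. A \emph{sign bit} of $P$ is a bit $w$ for which $wP$ and $(1-w)(-P-1/q)$ are derived.

\begin{lemma}\label{lem:arith}
Sums, differences and products of two numerals can be written as numerals, and every numeral has a sign bit. The cost is polynomial in the lengths. For numerals with $q=1$, weights add under sums and differences and multiply under products.
\end{lemma}

\begin{proof}
Bring sums to the least common denominator. Expand products, using that a product of bits is a bit. While three terms share a sign and an exponent, apply
\[
w+w'+w''=\mathrm{xor}(w,w',w'')+2\,\mathrm{maj}(w,w',w'').
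\]
This is a polynomial identity, since both sides are multilinear and agree on $\{0,1\}^3$. It removes one term and preserves the weight.

For the sign bit, assume $q=1$ and let $a$ be least with $2^a>W$. Using $-w=(1-w)-1$ and constant bits, write $P+2^a$ as a sum of $O(a+1)$ terms $2^kw$ with $k\le a$. Apply the identity $w+w'=\mathrm{xor}(w,w')+2ww'$ to the exponents $0,\dots,a-1$ in turn. It does not increase the number of terms, and it leads to
\[
P+2^a=\sum_{i<a}2^iw_i+2^a\sum_jc_j
\]
with bits $w_i,c_j$. Let $w=1-\prod_j(1-c_j)$. Then
\begin{align*}
(1-w)(-P-1)&=(1-w)\sum_{i<a}2^i(1-w_i)-2^a\sum_j(1-w)c_j,\\
wP&=w\sum_{i<a}2^iw_i+2^aw\sum_jc_j\Bigl(1-\prod_{i<j}(1-c_i)\Bigr)-2^aw(1-w).
\end{align*}
Both right-hand sides are derived, since $-(1-w)c_j$ is $-c_j(1-c_j)$ times a product of bits.
\end{proof}

An \emph{assertion} is a Boolean combination of inequalities $P\ge0$ between numerals; this covers strict inequalities and equations. Its \emph{truth value} is the bit obtained from the sign bits by applying the connectives one at a time. The assertion is \emph{established} when $w\ge1$ is derived for its truth value $w$. A bit $w$ is a sign bit of $w-1$, and $1-w$ is a sign bit of $-w$. So a bit can be read both as a truth value and as a numeral equal to $0$ or $1$.

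\begin{lemma}\label{lem:logic}
Each of the following can be done at a cost polynomial in the lengths of the numerals involved, using rational constants of polynomial bit size.
\begin{enumerate}
\item Pass between deriving $P\ge0$ and establishing $P\ge0$.
\item Establish ``$P\ge0$ or $P\le-1$'' for a numeral with $q=1$.
\item Make a propositional inference that involves boundedly many assertions and connectives.
\item Establish an instance, at numerals, of a fixed quantifier-free formula with integer coefficients that is true for all real values of its variables.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $w$ be a sign bit of $P$. The two directions follow from
\[
(w-1)/q=(1-w)P+(1-w)(-P-1/q),\qquad P=wP+(1-w)(P+W)+W(w-1).
\]

(ii) Let $w'$ be a sign bit of $-P-1$. Then $(1-w)(1-w')$ times each of $-P-1$ and $P$ is derived. The sum of the two is $-(1-w)(1-w')$.

(iii) Consider the minterms $e$ of all the truth values involved. If $e$ falsifies the conclusion, then it contradicts an established premise or the definition of a connective. In the first case $e$ has a factor $1-w$ with $w-1$ derived. In the second it is a sum of products that each have a factor $w(1-w)$. So $-e$ is derived. Sum over these minterms.

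(iv) Squares of numerals are derived: if $w$ is a sign bit of $P$, then
\[
P^2=(wP)^2+((1-w)(-P))^2+2w(1-w)P^2 .
\]
Here we use that $w(1-w)R$ is derived for any bit $w$ and any numeral $R$, of weight $W$ say, as $w(1-w)(R+W)-Ww(1-w)$.

Now let $e$ be a minterm in the sign bits of the atoms $P_i\ge0$ that falsifies the formula. The corresponding system, $P_i\ge0$ for $i\in I$ and $-P_i>0$ for $i\in J$, has no real solution. Theorem~\ref{thm:known}(iii) gives a fixed rational identity $\sigma+\prod_{J}P_i^{2a_i}=0$.

The numerals $R$ for which $eR$ is derived are closed under sums. They are closed under products because $eRR'=(eR)(eR')+e(1-e)RR'$. They include all squares, the $P_i$ for $i\in I$, and the $-P_i-1/q_i$ for $i\in J$. Hence they include $\sigma+\prod_JP_i^{2a_i}-\prod_Jq_i^{-2a_i}$, which is a negative constant. So $-e$ is derived, and we conclude as in (iii).
\end{proof}

We use (iv) only for a finite list of elementary formulas that does not depend on the input. Consequently, an argument about numerals that is a chain of inferences of bounded size is a derivation, with polynomial overhead. We use this without comment in the following ways.
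\begin{itemize}
\item A choice between $P$ and $P'$ according to a bit $w$ is the numeral $wP+(1-w)P'$.
\item Minima, conjunctions and disjunctions over a list are treated one entry at a time.
\item The estimates of Lemma~\ref{lem:bounds} hold under an assumption, by repeating their proofs as implications.
\item Two runs of a computation on equal inputs give equal outputs, by comparing one operation at a time.
\end{itemize}
There are no quantifiers. A statement needed at several points must be established at each of them, and an object can be used only after it has been computed.

\subsection{The critical point method as a derivation}\label{sec:crit}

We first locate the points where a univariate polynomial is small. The lemma is an approximate form of the description of virtual roots by the Budan--Fourier count~\cite{CLLR}.

\begin{lemma}\label{lem:roots}
Let $\chi$ be a monic univariate polynomial of degree $\Delta\ge1$ whose coefficients are numerals, and let $\lambda\le1$ be a power of two. From $\chi$ and $\lambda$ alone one can compute numerals $\xi_1,\dots,\xi_{2\Delta}\in[-1,1]$ such that, for any numeral $t\in[-1,1]$, one can establish
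\[
|\chi(t)|<(\lambda/2)^\Delta\ \Longrightarrow\ |t-\xi_l|\le\Delta\lambda\text{ for some }l .
\]
The cost is polynomial in $\Delta$, $\log(2/\lambda)$ and the lengths.
\end{lemma}

\begin{proof}
Put $P=\chi^2-(\lambda/2)^{2\Delta}$. For a numeral $a$, let $c_0,\dots,c_{2\Delta}$ be the Taylor coefficients of $P$ at $a$, and let $w_i$ be their sign bits. We have $c_{2\Delta}=w_{2\Delta}=1$. Put $V(a)=\sum_{i<2\Delta}\mathrm{xor}(w_i,w_{i+1})$.

For any $a,a'$ we can establish that $a\le a'$ implies $V(a)\ge V(a')$. Indeed, Horner's scheme turns the coefficients at $a$ into those at $a'$ by $O(\Delta^2)$ steps $c_i\leftarrow c_i+(a'-a)c_{i+1}$. When $a\le a'$, such a step can change $w_i$ only by making it equal to $w_{i+1}$. This removes one sign change and creates at most one.

For each $l=1,\dots,2\Delta$, start with $\xi=-1$ and $h=2$. While $h>\lambda$, halve $h$, and then replace $\xi$ by $\xi+h$ if $V(\xi+h)\ge l$. Each step preserves the assertions
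\[
-1\le\xi\le1-h,\qquad \bigl(\xi=-1\text{ or }V(\xi)\ge l\bigr),\qquad\bigl(\xi+h=1\text{ or }V(\xi+h)<l\bigr).
\]
Let $\xi_l$ be the final value of $\xi$.

Assume now that $P(t)<0$. The identity
\[
\sum_{j=0}^\Delta(-1)^{\Delta-j}\binom\Delta j\chi(t+j\lambda)=\Delta!\,\lambda^\Delta
\]
shows that $P(t')\ge0$ for one of the points $t'=t+j\lambda$, $1\le j\le\Delta$. Treat each of these $\Delta$ cases. Since $\mathrm{xor}(w,w')=w+w'-2ww'$, the count $V$ equals $w_0+1$ plus twice a numeral with $q=1$. The bit $w_0$ is $0$ at $t$ and $1$ at $t'$. So monotonicity and Lemma~\ref{lem:logic}(ii) give $V(t)\ge V(t')+1$. Hence $V(t)\ge l>V(t')$ for some $l\in\{1,\dots,2\Delta\}$. For this $l$, monotonicity and the assertions above exclude both $\xi_l>t'$ and $\xi_l+\lambda<t$.
\end{proof}

The next proposition is the main step. The deformation and elimination in its proof are standard~\cite{BPR}, and the recursion on coordinates resembles that of Canny's roadmap algorithm~\cite{Can}. Replacing an existence principle by binary search is familiar from feasible arithmetic~\cite{Coo}. Put $D:=2(m+1)d+1$.

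\begin{proposition}\label{prop:grid}
Let $G_0,\dots,G_m$ be polynomials in $n$ variables of degree at most $d$, with $\|G_j\|_1\le1$ and coefficients in $2^{-b}\mathbb Z$. Let $\rho\in[2^{-b},\frac12]$ be a power of two such that $\min_jG_j<-2\rho$ at every point of $[-1,1]^n$. Let $y\in[-1,1]^n$ be a vector of numerals of length $O(b)$ with denominator $2^b$. Then the assertion
\[
G_j(y)+\rho<0\quad\text{for some }j
\]
can be established at cost $(D^{n^2}b)^{O(1)}$, with constants of bit size $(D^{n^2}b)^{O(1)}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the objective.} Let $\mu$ be the largest power of two with $4n\mu\le\rho^{2m+2}$. For $\beta\in\{0,1\}$ put
\[
\Pi=\prod_{j=0}^m(G_j+2\rho)^2,\qquad \Phi_\beta=\mu\sum_{i=1}^ny_i^D-\beta\,\Pi .
\]
Let $\beta(y)$ be the truth value of ``$G_j(y)+2\rho\ge0$ for all $j$'', and let $\Phi(y)=\Phi_{\beta(y)}(y)$. At every real point of the cube $\beta(y)=0$, but a derivation can use this only at constant points.

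Let $M$ be a sufficiently large power of two with $\log M\le D^{O(n)}b$. For numerals $y,y'$ in the cube with $\|y'-y\|_\infty\le h\le1$ we can establish
\begin{equation}\label{eq:taylor}
|\Phi(y')-\Phi(y)|\le Mh,\qquad|\Phi(y')-\Phi(y)-\nabla\Phi_{\beta(y)}(y)\cdot(y'-y)|\le Mh^2 ,
\end{equation}
and also $|\partial_i\Phi_\beta(y)|\le M$. If $\beta(y)=\beta(y')$, this is Lemma~\ref{lem:bounds}. Otherwise some $G_j+2\rho$ changes sign between the two points, so $|G_j(y')+2\rho|\le dh$. The additional error is then $\Pi(y')\le4^md^2h^2$.

\emph{Step 2: elimination.} Fix $\beta$ and $1\le k\le n$, and write $v=(y_{k+1},\dots,y_n)$. Put $E_i=(y_i^2-1)\partial_i\Phi_\beta$. Since $\deg\Pi<D$, the polynomial $E_i/(\mu D)$ is $y_i^{D+1}$ plus terms of total degree at most $D$.

Let $\mathbf m$ be the vector of the $\Delta_k=(D+1)^k$ monomials in $y_1,\dots,y_k$ with all exponents at most $D$. For $i\le k$, division gives a polynomial matrix $A_i(v)$ with
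\[
y_i\mathbf m\equiv A_i(v)\mathbf m\pmod{E_1,\dots,E_k}.
\]
The division takes at most $kD+1$ rounds, because each round lowers the largest degree of a reducible monomial. Let $\chi_{k,i,\beta}(t,v)=\det(tI-A_i(v))$, which is monic of degree $\Delta_k$ in $t$. Multiply the congruence by the adjugate of $y_iI-A_i(v)$ and take the row of the monomial $1$. This gives a polynomial identity
\begin{equation}\label{eq:elim}
\chi_{k,i,\beta}(y_i,v)=\sum_{l\le k}Q_l(y)E_l(y).
\end{equation}
Each round of the division adds $D^{O(n)}b$ bits to the coefficients, and the determinants have order at most $\Delta_k$. So the polynomials in \eqref{eq:elim} have degree $D^{O(n)}$, hence $D^{O(n^2)}$ monomials, and rational coefficients with $D^{O(n)}b$ bits over a common denominator. We may thus take $M\ge\sum_l\|Q_l\|_1$ and $M\ge\Delta_n$.

\emph{Step 3: candidates.} Put $\varepsilon_n=\mu$, and for $k=n,\dots,1$ define the powers of two
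\[
\lambda_k=\frac{\varepsilon_k}{2M^2},\qquad h_k=\frac{(\lambda_k/2)^{\Delta_k}}{4M^2},\qquad\varepsilon_{k-1}=h_k^2 .
\]
They have $D^{O(n^2)}b$ bits.

Given numerals $v\in[-1,1]^{n-k}$, apply Lemma~\ref{lem:roots} with $\lambda_k$ to each $\chi_{k,i,\beta}(\cdot,v)$. A \emph{$k$-candidate over $v$} is a point whose last $n-k$ coordinates are $v$, and whose $i$-th coordinate, for each $i\le k$, is taken from the list for $\chi_{k,i,0}$ or for $\chi_{k,i,1}$. There are $(4\Delta_k)^k=D^{O(n^2)}$ of them. The only $0$-candidate over $v$ is $v$ itself. Let $\phi_k(v)$ be the least value of $\Phi$ at a $k$-candidate over $v$. This numeral, and a candidate attaining it, are computed directly, without recursion.

\emph{Step 4: the candidates are nearly optimal.} We show by induction on $k$ how to establish, at any given vector of numerals $y$ in the cube,
\begin{equation}\label{eq:claim}
\phi_k(y_{k+1},\dots,y_n)\le\Phi(y)+\varepsilon_k .
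\end{equation}
This is trivial for $k=0$. Let $k\ge1$ and $v=(y_{k+1},\dots,y_n)$. A bar denotes projection onto $[-1,1]$ or onto the cube. Put $\varphi(t)=\phi_{k-1}(\bar t,v)$.

Start with $h=2$, and let $c$ be the point of $\{y_k,-1,1\}$ where $\varphi$ is least. Then
\begin{equation}\label{eq:bracket}
\varphi(c)\le\varphi(y_k),\qquad\varphi(c)\le\varphi(c-h),\qquad\varphi(c)\le\varphi(c+h).
\end{equation}
While $h>h_k$, halve $h$, and then replace $c$ by the point of $\{c-h,c,c+h\}$ where $\varphi$ is least. This preserves \eqref{eq:bracket}: each neighbor of the new point is either one of the three points just compared or a neighbor from the previous round.

At the end $h=h_k$. Let $y^*$ be a $(k-1)$-candidate over $(\bar c,v)$ with $\Phi(y^*)=\varphi(c)$. Establish \eqref{eq:claim} for $k-1$ at $y$ and at the $2k$ points $\overline{y^*\pm h\mathbf e_i}$, $i\le k$. The instance at $y$, together with \eqref{eq:bracket}, gives
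\begin{equation}\label{eq:descent}
\Phi(y^*)\le\varphi(y_k)\le\Phi(y)+\varepsilon_{k-1}.
\end{equation}
For each $i\le k$ with $|y_i^*|\le1-h$, the other instances give
\[
\Phi(y^*)\le\Phi(y^*\pm h\mathbf e_i)+h^2 .
\]
For $i<k$ this holds because these two points also lie over $(\bar c,v)$. For $i=k$ we have $\bar c=c$, and it holds because $\varphi(c)\le\varphi(c\pm h)$.

Now distinguish the two values of $\beta=\beta(y^*)$. If $|y_i^*|\le1-h$, then \eqref{eq:taylor} yields $|\partial_i\Phi_\beta(y^*)|\le2Mh$. Otherwise $1-(y_i^*)^2\le2h$. In both cases $|E_i(y^*)|\le2Mh$. By \eqref{eq:elim},
\[
|\chi_{k,i,\beta}(y_i^*,v)|\le2M^2h<(\lambda_k/2)^{\Delta_k}\qquad(i\le k).
\]
By Lemma~\ref{lem:roots}, some $k$-candidate over $v$ is within $\Delta_k\lambda_k$ of $y^*$ in every coordinate. So \eqref{eq:taylor} gives $\phi_k(v)\le\Phi(y^*)+\varepsilon_k/2$. With \eqref{eq:descent} and $\varepsilon_{k-1}\le\varepsilon_k/2$, this proves \eqref{eq:claim}.

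\emph{Step 5: conclusion.} The numeral $\phi_n$ has no argument, so every bit in its computation is the constant $0$ or $1$. It is therefore a constant, the value of $\Phi$ at a real point of the cube. By hypothesis $\beta=0$ there, so $\phi_n\ge-n\mu$. Thus \eqref{eq:claim} establishes $\Phi(y)\ge-(n+1)\mu$. On the other hand, if $G_j(y)+\rho\ge0$ for all $j$, then $\Phi(y)\le n\mu-\rho^{2m+2}\le-3n\mu$. This contradiction establishes the assertion.

\emph{Step 6: cost.} Level $k$ calls level $k-1$ exactly $2k+1$ times, so there are $2^{O(n^2)}$ calls in all. Apart from these recursive calls, each one makes $(D^{n^2}b)^{O(1)}$ arithmetic operations and inferences.

The coordinates of all points used have a common denominator that is a power of two with $D^{O(n^2)}b$ bits. They arise from the input and from constants by additions and by multiplications by bits. So the largest length of a coordinate grows by $O(1)$ per operation. Every other numeral is a count of bits, a value at such points of a polynomial of degree $D^{O(n)}$ with coefficients of $D^{O(n^2)}b$ bits, or is obtained from these by choices or by one application of Lemma~\ref{lem:logic}. Hence all lengths are $(D^{n^2}b)^{O(1)}$, and Lemmas~\ref{lem:arith} and~\ref{lem:logic} give the stated bounds.
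\end{proof}

\subsection{Certificates of singly exponential size}\label{sec:project}

It remains to project the derivation with exact bits back to the variables $\bx$. Giving up exactness introduces a doubly exponential constant. The quadratic convergence of the digits absorbs it at polynomial cost.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\rho$ be the power of two in $(\delta/8,\delta/4]$. Choose $b\ge10$, with $b=O(n\log d+\log(2/\delta))$, such that
\begin{equation}\label{eq:b}
\bigl((d+1)^n+d(4b+2)\bigr)2^{-b}\le\rho/2 .
\end{equation}
Put $g_0=-f$. For $0\le j\le m$, obtain $G_j$ from $g_j$ by rounding each coefficient toward zero to a multiple of $2^{-b}$. Then $\|G_j-g_j\|_1\le(d+1)^n2^{-b}$. So $\min_jG_j\le-\delta+\rho/2<-2\rho$ on the cube.

\emph{Lifting.} Take $2b$ new variables for each coordinate. Let $y(\bz)$ be the vector of numerals obtained by applying $Y$ to each block, and put $\eta=\sum_lz_l(1-z_l)$. Consider the generators
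\[
z_l,\qquad1-z_l,\qquad G_j(y(\bz))+\rho\quad(1\le j\le m),\qquad-\eta .
\]
Each $-z_l(1-z_l)$ is derived from them. Proposition~\ref{prop:grid} and Lemma~\ref{lem:logic} then derive $-G_0(y(\bz))-\rho$ at cost $N=(D^{n^2}b)^{O(1)}$, with constants at most $2^N$. By Lemmas~\ref{lem:bounds} and~\ref{lem:deduct}, the polynomial
\begin{equation}\label{eq:lifted}
-G_0(y(\bz))-\rho+K\eta(\bz),\qquad K\le2^{2^{O(N)}},
\end{equation}
has a derivation of length $N^{O(1)}$ that does not use $-\eta$. Choose $t=N^{O(1)}$ so that
\[
\zeta:=2^n\cdot2bn\cdot K\,2^{-2^t}\le\rho/2 .
\]

\emph{Projection.} Apply Proposition~\ref{prop:digits} to each $x_i$. For $\theta\in\{0,1\}^n$ put
\[
\bz^\theta=(z^{\theta_1}(x_1),\dots,z^{\theta_n}(x_n)),\qquad\omega^\theta=\prod_i\omega^{\theta_i}(x_i).
\]
By Lemma~\ref{lem:bounds} and \eqref{eq:b}, we derive from $1\pm\bx$ that
\[
|G_j(y(\bz^\theta))-g_j(\bx)|\le\rho/2\qquad(0\le j\le m).
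\]
So after the substitution $\bz=\bz^\theta$, every generator used for \eqref{eq:lifted} is derived from $1\pm\bx,\bg$. Using the case $j=0$ as well, we derive
\[
f-\rho/2+K\eta(\bz^\theta)\ge0 .
\]
Multiply this by $\omega^\theta$. Proposition~\ref{prop:digits} and Lemma~\ref{lem:bounds} derive $\omega^\theta\eta(\bz^\theta)\le2bn\,2^{-2^t}$. Since $\sum_\theta\omega^\theta=1$, summing over $\theta$ derives $f-\rho/2+\zeta$. Adding the constant $\rho/2-\zeta\ge0$ gives $f$.

The total cost is $2^nN^{O(1)}$. Since $md\ge2$, this is at most $(md)^{cn^2}\log^c(2/\delta)$ for an absolute constant $c$.
\end{proof}

As an application, we get a general upper bound in the model of~\cite{FGK}, with positive real constants.

\begin{corollary}
Let $f$ be a form of degree $d\ge2$ that is positive on $\R^n_+\setminus\{0\}$ and has integer coefficients of absolute value at most $2^\tau$, $\tau\ge1$. Then $f$ can be computed from $x_1,\dots,x_n$ and positive constants by $(nd)^{O(n^2)}\tau^{O(1)}$ additions, multiplications and divisions.
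\end{corollary}

\begin{proof}
Put $s=\sum_ix_i$. Apply Corollary~\ref{cor:main}(ii) with $\bg=[\bx,1-s,s-1]$, and substitute $\bx/s$ for $\bx$. The generators $\pm(1-s)$ become $0$, and $1-x_i$ becomes $\sum_{j\ne i}x_j/s$. Discard the zero terms and multiply the result by $s^d$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

The lower bounds use the classical fact that a polynomial of low degree with nonnegative coefficients has no zero of small argument. We combine it with chains of powers, as in~\cite{FGK,GV}.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item If $S_\bg$ has an interior point, then there are quadratics $f>0$ with $\kappa(f)\to\infty$ and $\size_\bg(f)\ge\frac12\log\kappa(f)-O_\bg(1)$.
\item Let $n,d,\tau\ge2$. Let $\bg$ consist of $\pm(x_{i+1}-x_i^d)$ for $1\le i\le n-2$ and of $-x_{n-1}^2-x_n^2$, and let $f=1-2^\tau x_1$. Then $S_\bg=\{0\}$, the least {\L}ojasiewicz exponent is $\Lg=2d^{n-2}$, $\kappa(f)=2^\tau+1$, and
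\[
\size_\bg(f)>d^{n-2}(\tau-1)\ge\tfrac12\Lg\,(\log\kappa(f)-2).
\]
Moreover, every expanded certificate of $f$ in $\cR(1\pm\bx,\bg)$ has degree greater than $2^{d^{n-2}(\tau-1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $f(\xi)<0$ at some $\xi\in\mathbb C^n$, and that at $\xi$ every generator is zero or has argument at most $\vartheta$ in absolute value. Sums stay in a convex sector, and products add arguments. So any derivation of $f$ of length $N$ satisfies $2^N\vartheta>\pi/2$. Likewise, any expanded certificate contains a product of more than $\pi/(2\vartheta)$ generators.

(i) Choose a point $a$ at which all generators are positive. Take $f=(x_1-a_1)^2+\varepsilon$ and $\xi=a+2\mathrm i\sqrt\varepsilon\,\mathbf e_1$. Then $f(\xi)=-3\varepsilon$, $\vartheta=O_\bg(\sqrt\varepsilon)$ and $\kappa(f)=\Theta(1/\varepsilon)$.

(ii) Take $\xi_1=2^{1-\tau}$, $\xi_{i+1}=\xi_i^d$ for $i\le n-2$, and $\xi_n=\mathrm i\,\xi_{n-1}$. All $g_j$ vanish at $\xi$, and $f(\xi)=-1$. We may take $\vartheta=\xi_{n-1}=2^{-d^{n-2}(\tau-1)}$, which gives both bounds.

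To compute $\Lg$, suppose that every constraint is violated by at most $\gamma\le1$. Then $|x_{n-1}|,|x_n|\le\gamma^{1/2}$ and $|x_i|^d\le|x_{i+1}|+\gamma$, so $\|x\|^{2d^{n-2}}=O(\gamma)$. The curve $x_{i+1}=x_i^d$ $(i\le n-2)$, $x_n=0$ shows that no smaller exponent works.
\end{proof}

\section{Final remarks}\label{sec:final}

When certificates are measured by degree, the lifting of~\cite{HVZ} raises the condition number to the power $2\Lg$. When they are measured by size, it costs only a factor proportional to $\Lg$, and Proposition~\ref{prop:lower}(ii) shows that such a factor is needed.

Our bounds concern the size of a certificate for a given $f$. The lifted variables depend on $f$, so the results do not accelerate the standard linear programming hierarchies. As usual in algebraic complexity, a real constant counts as one operation; we have not bounded the bit size of all the constants.

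Two gaps remain. The worst-case size for integer data lies between $d^{n-2}(\tau-1)$ and $(md)^{O(n^2)}\tau^{O(1)}$. One source of the exponent $n^2$ is that each of the $n$ levels in Proposition~\ref{prop:grid} multiplies the precision by the degree of an eliminant, and we do not know whether this can be avoided. We also have not proved a single bound that is both linear in $\log(2/\delta)$ and singly exponential in $n$.

\end{document}
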